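# Why Generalized Reweighting Can Improve Over ERM at Vanishing Training Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Overparameterized models are known to forget their sample weights: once a fixed training set has been fitted, generalized reweighting (GRW) and empirical risk minimization (ERM) return the same predictor. We ask whether a vanishing training error still forces this agreement when the sample size grows faster than the training time, and show that it does not.

Two noiseless classes of unequal frequency fill the two halves of a ball in odd dimension $d\ge3$. An infinitely wide ReLU network is trained on them for $t$ steps with the squared loss. ERM and importance weighting both send the training risk to zero. Outside the ball, importance weighting converges. The risk of ERM on every surrounding shell instead grows at least like $t^{2/(d+3)}$, for all class ratios outside a discrete set. For $d=3$ we find the leading term: ERM falls to chance accuracy, while importance weighting is nearly perfect on thin shells. With the Laplace kernel in $d=3$, both methods converge, but to different functions. These effects persist with $n$ samples when $1\ll t\ll\sqrt n$.

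## 1 Introduction

A standard response to distributional shift is to reweight the training loss, with fixed weights as in importance weighting (IW; Shimodaira, 2000) or adaptive ones as in Group DRO (Sagawa et al., 2020). In large models, however, the influence of the weights is observed to fade as the training data are fitted (Byrd & Lipton, 2019).

Theory supports this observation. Xu et al. (2021) treat linear classifiers. Zhai et al. (2023) introduce the class of GRW algorithms and prove that, for linear models and wide networks with the squared loss, GRW and ERM have the same limit. Their Theorem 6 adds that a regularized GRW model with training risk below $e$ is within $O(\sqrt e)$ of the ERM model. These conclusions hold at every test point of the unit ball, so they cover domain generalization, where test points lie outside the training support.

In those results the training set is fixed while $t\to\infty$. Since the final model ignores the weights for every $n$, one might expect the same when $n\to\infty$ first. On the training support this is true for noiseless labels, because both models converge to the labels. We ask what happens off the support.

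**Main contributions.** We answer this for a linearly separable problem with class imbalance. The answer depends on the Sobolev order $s$ of the kernel.

1. For $s\ge3$, which includes the wide ReLU network in every odd dimension $d\geq 3$, IW converges off the support and ERM diverges at a polynomial rate (Theorem 1).
2. The weights enter the prediction at order $t^{(s-2)/(2s)}$, through a scalar function that depends only on $s$. For $s=2$ this gives finite limits that depend on the weights (Theorem 2).
3. The same holds with vanishing $L_2$ regularization and with finitely many samples (Theorem 3).
4. For $s=3$ there are test distributions on which the worst-class error is eventually $1$ for ERM and $0$ for IW (Corollary 4).

Thus reweighting can improve on ERM by an unbounded amount, with the same loss and optimizer, while both training errors tend to zero. Appendix A discusses related work, and Appendix B contains the proofs.

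## 2 Preliminaries

Fix an odd $d\ge3$ and $r\in(0,1)$. Define the training ball, its equator, and the test region by
$$\Omega=\{\|x\|<r\},\qquad \mathcal E=\partial\Omega\cap\{x_1=0\},\qquad \mathcal S=\{r<\|x\|<1\}.$$
The label of every point is $y(x)=\operatorname{sgn}x_1$. The training distribution $P$ has density $(1+\epsilon_0y(x))/|\Omega|$ on $\Omega$, where $\epsilon_0\in(-1,1)$ is the class imbalance. The risk is $\mathcal R(f;P)=\frac12\mathbb E_P(f(x)-y(x))^2$.

We study two kernels $k$, each with an integer *order* $s$.

* **Wide ReLU network, $s=(d+3)/2$.** Take one hidden layer with Gaussian weights and biases, and initialize the output weights at zero, as Zhai et al. (2023) do. With bias scale $\beta>0$, $\tilde x=(x/\sqrt d,\beta)$ and $\sigma=\max\{\cdot,0\}$, the infinite-width tangent kernel is
$$k(x,x')=\mathbb E_{w\sim\mathcal N(0,I)}\big[\sigma(\langle w,\tilde x\rangle)\sigma(\langle w,\tilde x'\rangle)\big]+\beta^2 .$$
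* **Laplace kernel, $s=(d+1)/2$.** Here $k(x,x')=e^{-\|x-x'\|}$.

We write $\mathcal H$ for the reproducing kernel Hilbert space and $k_x=k(x,\cdot)$.

## 3 Generalized Reweighting on the Population

Give the classes weights $q(\pm1)>0$ with $\mathbb E_Pq(y)=1$. Gradient descent on the weighted risk is
$$f^{(t+1)}=f^{(t)}-\eta\,\mathbb E_P\big[q(y)(f^{(t)}(x)-y)k_x\big],\qquad f^{(0)}=0, \tag{1}$$
where $\eta\cdot\max q\cdot\sup_{\|x\|\le1}k(x,x)\le1$. Let $f_\mu$ minimize the weighted risk plus $\frac\mu2\|f\|_{\mathcal H}^2$. Both objects depend on $q$ and $\epsilon_0$ only through the *effective imbalance*
$$\epsilon=\mathbb E_P[q(y)y]\in(-1,1).$$
ERM has $\epsilon=\epsilon_0$, and IW has $\epsilon=0$. Group DRO over the two classes, started from equal group weights, coincides with IW, because symmetry keeps the two group risks equal.

Suppose the labels agreed on the support with some $f^*\in\mathcal H$. Then $f^{(t)}=f^*-(I-\eta\Sigma)^tf^*$, where $\Sigma=\mathbb E_P[q\,k_x\otimes k_x]$. The limit would depend only on $\ker\Sigma$, hence not on $q$. This is the span argument of Gunasekar et al. (2018) and Zhai et al. (2023), and it applies to every finite sample. On our population the classes touch, so no such $f^*$ exists.

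## 4 Theoretical Results for Regression

### 4.1 Importance Weighting Converges and ERM Diverges

We begin with a heuristic. At time $t$ the model resolves lengths of order $h=t^{-1/(2s)}$, and it replaces the jump in the labels by a ramp of width $h$. An imbalance displaces this ramp by an amount of order $h$, which is harmless inside $\Omega$.

Within distance $h$ of $\partial\Omega$, however, the displacement changes, so its $j$-th normal derivative has order $h^{1-j}$. Outside $\Omega$ the model is essentially a spline that continues the first $s-1$ normal derivatives. This suggests an effect of order $h^{2-s}$. The main work is to prove that the effect does not cancel.

**Theorem 1.** *For each $s\ge2$ there is a set $Z_s\subset(-1,1)$, with no accumulation point in $(-1,1)$, such that the following hold for both kernels.*

1. *For every $\epsilon$, $\mathcal R(f^{(t)};P)\to0$.*
2. *If $\epsilon=0$, then $f^{(t)}$ converges uniformly on compact subsets of $\mathcal S$ to a function $f_\infty$. Moreover, $f_\infty(x)\to y(x_0)$ as $x\to x_0\in\partial\Omega\setminus\mathcal E$.*
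3. *Let $s\ge3$ and $\epsilon\notin Z_s$. If $P_{\rm test}$ is uniform on $\{r_1\le\|x\|\le r_2\}$ with $r<r_1<r_2<1$, then*
$$\liminf_{t\to\infty}\ t^{-1/s}\,\mathcal R(f^{(t)};P_{\rm test})>0 .$$

In particular, for $s\ge3$ every sufficiently small nonzero imbalance makes ERM diverge, while the test risk of IW stays bounded.

### 4.2 The Leading Term

**Theorem 2.** *Let $\gamma=(s-2)/(2s)$. There are an odd real-analytic function $c$ on $(-1,1)$, depending only on $s$, and a function $A$ on $\mathcal S$, independent of $\epsilon$ and $\eta$, such that*
$$f^{(t)}(x)=f_\infty(x)+\frac{(\eta t)^\gamma}{\Gamma(1+\gamma)}\big(c(\epsilon)A(x)+o(1)\big) \tag{2}$$
*uniformly on compact subsets of $\mathcal S$. The function $A$ is real-analytic, even in $x_1$, and nonzero almost everywhere. If $s\in\{2,3\}$, then $c'(0)\ne0$, and $c(\epsilon)\ne0$ for $\epsilon\notin Z_s$.*

For the Laplace kernel in $\mathbb R^3$ we have $\gamma=0$. When $\epsilon_0\notin Z_2$, ERM and IW both reach zero training risk and both converge, yet their limits differ at almost every test point. For the ReLU network in $\mathbb R^3$ and $\epsilon_0\notin Z_3$, the gap has exact order $t^{1/6}$.

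### 4.3 $L_2$ Regularization and Finite Samples

Let $\hat f^{(t)}$ and $\hat f_\mu$ be trained on $n$ independent samples with weights $\hat q(y_i)/n$, where $\hat q=q+O_P(n^{-1/2})$. This covers ERM, and IW with empirical class frequencies.

**Theorem 3.** *(a) Theorems 1 and 2 hold for $f_\mu$ as $\mu\downarrow0$, with $1/\mu$ replacing $t$ in Theorem 1 and $\mu^{-\gamma}$ replacing the prefactor in (2).*

*(b) Uniformly on the unit ball,*
$$|\hat f^{(t)}-f^{(t)}|=O_P(t/\sqrt n),\qquad |\hat f_\mu-f_\mu|=O_P\big(1/(\mu\sqrt n)\big).$$
*If $t$, respectively $1/\mu$, tends to infinity and is $o(\sqrt n)$, then the empirical training risk tends to zero in probability.*

Hence two GRW models can have vanishing empirical risks and an unbounded gap. For these kernels, a bound of the form $O(\sqrt e)$ on the gap cannot be uniform in $n$.

## 5 Theoretical Results for Classification

We keep the squared loss and classify by $\operatorname{sgn}f^{(t)}$. The leading term of (2) is even in $x_1$ and the labels are odd, which has the following consequence.

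**Corollary 4.** *Let $s=3$ (the ReLU network in $\mathbb R^3$ or the Laplace kernel in $\mathbb R^5$), and let $\epsilon_0\notin Z_3$.*

1. *The error of ERM tends to $1/2$ on every test distribution on $\mathcal S$ whose density is even in $x_1$.*
2. *For the uniform distribution on $\{r<\|x\|<r_2\}$, the limit superior in $t$ of the error of IW tends to $0$ as $r_2\downarrow r$.*
3. *There are test distributions supported arbitrarily close to $\Omega$ on which, for all large $t$, IW makes no error and ERM misclassifies one entire class.*

By Theorem 3, these conclusions also hold in probability for finite samples when $1\ll t\ll\sqrt n$.

## 6 Discussion

### 6.1 Distributionally Robust Generalization and Future Directions

The limits $n\to\infty$ and $t\to\infty$ do not commute. At fixed $n$ the weights are eventually forgotten, but a small training error does not show that this stage has been reached. In our example, IW helps because it removes the jump of the training density across the class boundary. Conversely, unequal weights on balanced data create such a jump and cause the same failure. Continuity of the weighted density may therefore be a useful criterion for choosing weights in other geometries.

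### 6.2 Limitations

We treat the kernel limit and one symmetric geometry. ReLU does not satisfy the smoothness assumption of Zhai et al. (2023), although their span argument applies to its kernel. Odd $d$ makes the inverse kernel a differential operator up to finite rank, and even $d$ is not covered. We do not show that $Z_s=\{0\}$. For $s\ge4$ we prove divergence, but not that the leading coefficient $c$ is nonzero. The window $t\ll\sqrt n$ is not optimized.

## 7 Conclusion

The equivalence of GRW and ERM rests on the existence of an interpolator of finite norm, and a vanishing training error cannot replace that hypothesis. When classes touch and data are plentiful, the class weights can keep a finite or growing influence outside the training support. In our example they decide between nearly perfect accuracy and chance.

## A Related Work

**Making weights matter.** Wang et al. (2022) and Lu et al. (2022) obtain weight-dependent limits by modifying the loss. Zhao & Thrampoulidis (2026) explain a benefit of reweighting early in training. In our setting the loss is unchanged, and the gap persists or grows as the training risk vanishes.

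**Weighted kernel regression.** The closest work is Gogolashvili et al. (2023), who find that IW is unnecessary under covariate shift for sufficiently rich models. See also Ma et al. (2023). Their test distributions have densities with respect to the training distribution, whereas ours lie off its support. Under target shift, weights can change the regression function itself (Gogolashvili, 2022). Our labels are deterministic, so this does not occur.

**Splines and boundary layers.** The link between ReLU kernels, Sobolev spaces and splines is known (Bach, 2017; 2023). So are boundary effects of smoothing splines and the dependence of their bandwidth on the design density (Rice & Rosenblatt, 1983; Silverman, 1984). We use weighted energy estimates in the manner of Kondrat'ev (1967) and Agmon (1982), together with classical Wiener–Hopf factorization. To our knowledge, the effect of simultaneous label and density jumps on extrapolation is new.

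## B Proofs

### B.1 A Common Form for Both Kernels

The Laplace kernel is a multiple of the Green function of $\mathcal L=(1-\Delta)^s$ on $M=\mathbb R^d$.

For ReLU, the identity $\sigma(a)=(a+|a|)/2$ gives
$$k(x,x')=\tfrac14\mathbb E\,|\langle w,\tilde x\rangle||\langle w,\tilde x'\rangle|+\tfrac14\langle\tilde x,\tilde x'\rangle+\beta^2 .$$
Map $x$ to the line through $\tilde x$ in $M=\mathbb{RP}^d$, and divide functions and labels by $\|\tilde x\|$. The first term becomes a multiple of the kernel of the squared cosine transform. On spherical harmonics of even degree $n$, the cosine transform has eigenvalue $\pm C_d\,\Gamma(\frac{n-1}2)/\Gamma(\frac{n+d+2}2)$ (Groemer, 1996). Its inverse square is proportional to
$$\prod_{i=0}^{s-1}(n-1+2i)^2=\prod_{i=0}^{s-1}\big(n(n+d-1)+(2i-1)(d-2i)\big)>0 .$$
The first term is therefore a multiple of the Green function of $\mathcal L=\prod_{i=0}^{s-1}(-\Delta+(2i-1)(d-2i))$. The other terms have finite rank, and we cut them off outside $\|x\|\le2$.

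Up to positive constants, both problems now have the following form.

* The form $a(f,g)=\int_M(\mathcal Lf)g$ is an equivalent inner product on $H^s(M)$, with reproducing kernel $k^0$. We extend $a$ bilinearly to complex functions.
* The kernel is $k^0+\sum_{l=1}^Ne_l\otimes e_l$. Each $e_l\in C_c^\infty(M)$ is analytic near the closed unit ball, and is even or odd in $x_1$.
* The label is $y=Y\operatorname{sgn}x_1$, and the weighted density is $(1+\epsilon\operatorname{sgn}x_1)\nu$. Here $Y$ and $\nu$ are smooth, positive and radial on $\overline\Omega$, and both equal $1$ on $\partial\Omega$.

Let $\mathcal D$ be the open set of $z=(z_+,z_-)\in\mathbb C^2$ for which $1,z_+,z_-$ lie in a common open half-plane whose boundary contains $0$. Put $V=h^{-2s}z_\pm\nu$ on $\Omega\cap\{\pm x_1>0\}$ and $V=0$ elsewhere. Define
$$B(f,g)=a(f,g)+\int Vfg,\qquad \|g\|_h^2=\|g\|_{H^s}^2+h^{-2s}\|g\|_{L^2(\Omega)}^2 .$$
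Then $|B(g,\bar g)|\ge C^{-1}\|g\|_h^2$. Constants here and below are uniform for small $h>0$ and for $z$ in a fixed compact subset of $\mathcal D$.

By Lax–Milgram, the equation $(\mathcal L+V)U_hg=Vg$ defines $U_hg\in H^s$, holomorphically in $z$. When $N=0$, we have $f_\mu=U_hy$ with
$$h^{-2s}z=\mu_0\,\mu^{-1}(1+\epsilon,1-\epsilon) \tag{3}$$
for a constant $\mu_0>0$. The functions $e_l$ are restored in B.5.

### B.2 A Weighted Estimate

Fix a thin collar around $\partial\Omega$, and choose the following smooth functions.

* The function $v$ is radial, positive in $\Omega$, negative outside $\overline\Omega$, and constant far away. In the collar it is the signed distance to $\partial\Omega$.
* The function $u$ is compactly supported. On $\Omega$ and the collar it is $x_1$ times a positive radial function. In the collar it is the multiple of $x_1/\|x\|$ with $|\nabla u|=1$ on $\mathcal E$.
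* The function $\lambda(a)$ is a convex mollification of $\max\{1,-a\}$ that agrees with it outside $(-\frac32,-\frac12)$.

Extend $Y$ smoothly and radially, with support in the union of $\Omega$ and the collar. Define a local length and a weight by
$$\ell=\ell_h=h\lambda(v/h),\qquad m=\Big(1+\frac{u^2+v^2}{h^2}\Big)^{\delta/2}e^{-\delta\lambda(-v/h)} .$$
Thus $\ell=h$ in $\Omega$ and $\ell\asymp h+|v|$ outside. By convexity, $\ell_h$ is nondecreasing in $h$.

**Lemma 5.** *Fix a sufficiently small $\delta\in(0,\frac12)$. If $\psi\in H^s$ and $(\mathcal L+V)\psi=S\in L^2$, then*
$$\sum_{i\le s}\|\ell^{i-s}\nabla^i(m\psi)\|_2+\sum_{i<s}h^{i+\frac12-s}\|\nabla^i\psi\|_{L^2(\partial\Omega)}\le C\|\ell^smS\|_2 .$$
*The same holds with $m=1$. Moreover, for $g\in H^s(M)$ and $i<s$,*
$$\|U_hg-g\|_{L^2(\Omega)}\le Ch^s\|g\|_{H^s},\qquad \|\nabla^i(U_hg-g)\|_{L^2(\partial\Omega)}\le Ch^{s-i-\frac12}\|g\|_{H^s}. \tag{4}$$

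*Proof.* Every $g\in H^s$ satisfies
$$\sum_{i\le s}\|\ell^{i-s}\nabla^ig\|_2+\sum_{i<s}h^{i+\frac12-s}\|\nabla^ig\|_{L^2(\partial\Omega)}\le C\|g\|_h . \tag{5}$$
On $\Omega$, this is interpolation between $L^2$ and $H^s$. The boundary terms follow from $\|g\|_{L^2(\partial\Omega)}^2\le C\|g\|_{L^2(\Omega)}\|g\|_{H^1(\Omega)}$. On the outer half of the collar, use Hardy's inequality
$$\int_0^T\frac{|g(a)|^2\,da}{(h+a)^{2n}}\le Ch^{1-2n}|g(0)|^2+C\int_0^T\frac{|g'(a)|^2\,da}{(h+a)^{2n-2}}\qquad(n\ge1).$$
Apply it along normals to $\nabla^ig$, with $n=s-i$, for $i=s-1,\dots,0$ in turn. Beyond the collar, $\ell\asymp1$.

Next, $|\nabla^i\log m|\le C\delta\ell^{-i}$ for $1\le i\le s$, with $C$ independent of $\delta$. After integration by parts, $a$ involves at most $s$ derivatives of each argument. Leibniz's rule and (5) give
$$|B(m^{-1}g,m\bar g)-B(g,\bar g)|\le C\delta\|g\|_h^2 .$$
The conjugated form is therefore coercive for small $\delta$. Taking $g=m\psi$ yields
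$$\|g\|_h^2\le C\Big|\int Sm\bar g\Big|\le C\|\ell^smS\|_2\|g\|_h .$$
Now apply (5), using $m\ge e^{-\delta}$ on $\partial\Omega$.

Finally, $B(U_hg-g,\cdot)=-a(g,\cdot)$. Hence $\|U_hg-g\|_h\le C\|g\|_{H^s}$, which gives (4). ∎

### B.3 The Normal Derivatives on the Boundary

**Proposition 6.** *Let $\alpha\in C^\infty(\partial\Omega)$. The following hold locally uniformly in $z$, and uniformly for $\alpha$ in bounded subsets of $C^\infty$.*

*(a) $\|U_hy-y\|_{L^2(\Omega)}+\|U_hy-y\|_{L^2(\partial\Omega)}\le Ch^{1/2}$.*

*(b) For $1\le j<s$ there is a holomorphic function $C_j$ on $\mathcal D$, depending only on $s$ and $j$, such that*
$$h^{j-1}\int_{\partial\Omega}\alpha\,\partial_v^j(U_hy-y)\to C_j(z)\int_{\mathcal E}\alpha\qquad(h\to0).$$

*(c) If $z_+=z_-$, then $\int_{\partial\Omega}\alpha\,\partial_v^j(U_hy-y)=O(h^{1/2})$ for all $j<s$.*

*Proof.* Let $\chi$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $\chi_0(a)=1-\chi(a)-\chi(-a)$ and $\tau(a)=\chi(2a)-\chi(-2a)$.

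**Step 1: subtracting a smoothed label.** Let $\bar y=Y\tau(u/\ell)$ and $\psi=U_hy-\bar y$. Then $(\mathcal L+V)\psi=S$, where $S=V(y-\bar y)-\mathcal L\bar y$ has fixed compact support and
$$|S|\le C\big(1+\ell^{-2s}\mathbf 1_{|u|\le\ell}\big).$$
Integrating first in $u$, we get
$$\|\ell^smS\|_2^2\le Ch^{-2\delta}+Ch^{1-2s}\!\int_0^\infty\!(1+\tfrac ah)^{2\delta}e^{-2\delta a/h}da+C\!\int_h^\infty\! a^{1-2s}(\tfrac ah)^{2\delta}da\le Ch^{2-2s}.$$
Lemma 5 gives
$$\sum_{i\le s}\|\ell^{i-s}\nabla^i(m\psi)\|_2\le Ch^{1-s},\qquad \|\nabla^i\psi\|_{L^2(\partial\Omega)}\le Ch^{\frac12-i}\quad(i<s). \tag{6}$$
Without the weight, $\|\ell^sS\|_2\le Ch^{1/2-s}$, so $\|\psi\|_{L^2(\Omega)}\le Ch^{1/2}$. This proves (a).

On $\partial\Omega$, the function $\partial_v^j(\bar y-y)$ is bounded and supported in $|u|\le h$. It therefore suffices to prove (b) with $\psi$ in place of $U_hy-y$.

**Step 2: only the equator contributes.** We claim that, for $R\ge1$,
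$$\Big|\int_{\partial\Omega}\alpha\,\chi\Big(\pm\frac u{Rh}\Big)\partial_v^j\psi\Big|\le Ch^{1-j}R^{-\delta}. \tag{7}$$
By symmetry, consider the plus sign. We may assume $Rh\le C$, since otherwise the integral vanishes.

By Lax–Milgram there is $\omega_j\in H^s(0,\infty)$ with
$$\int_0^\infty\big(\omega_j^{(s)}g^{(s)}+z_+\omega_jg\big)=g^{(j)}(0)\qquad\text{for all }g\in H^s(0,\infty). \tag{8}$$
It is a combination of decaying exponentials. Decrease $\delta$ so that their decay rates exceed $2\delta$. Extend $\omega_j$ to the negative axis by its Taylor polynomial of degree $s-1$, and set $W(v)=h^{2s-1-j}\omega_j(v/h)$. With $\delta_0$ denoting the Dirac mass,
$$(-1)^sW^{(2s)}+h^{-2s}z_+\mathbf 1_{v>0}W=(-1)^j\delta_0^{(j)} .$$

Extend $\alpha$ smoothly with support in the collar, and let $\kappa=\alpha\,\chi(u/\ell_{Rh})$. On the support of $\kappa$ we have
$$u\ge\max\{Rh,\ell,-v\},\qquad |\nabla^i\kappa|\le Cu^{-i},\qquad |S|\le C.$$
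Consequently
$$|B(\psi,\kappa W)|=\Big|\int S\kappa W\Big|\le Ch^{s-j}\le Ch^{1-j}R^{-1}.$$

On the other hand,
$$\mathcal L(\kappa W)=(-1)^s\kappa W^{(2s)}+\sum_{i<2s}\kappa_iW^{(i)},$$
where $\kappa_i$ involves at most $2s-i$ derivatives of $\kappa$. The singular part of $W^{(i)}$ is $\pm\delta_0^{(j-2s+i)}$ if $i\ge2s-j$, and is zero otherwise. So $B(\psi,\kappa W)$ equals the integral in (7) plus three kinds of error.

* *On $\partial\Omega$.* For $i<j$, the derivative $\partial_v^i\psi$ is integrated against a function of size $O(u^{i-j})$ on $u\ge Rh$. By (6), this contributes at most $C(Rh)^{i-j+1/2}h^{1/2-i}\le Ch^{1-j}R^{-1/2}$.
* *Inside $\Omega$.* Here $\psi$ is integrated against $O(h^{-j}u^{-1}e^{-2\delta v/h})$, which includes the error from $\nu-1=O(v)$. Divided by $m$, this function has $L^2$ norm at most $Ch^{-j}R^{-1/2}$. By (6), $\|m\psi\|_{L^2(\Omega)}\le Ch$.
* *Outside $\Omega$.* Here $W$ is a polynomial and $|W^{(i)}|\le Ch^{s-j}u^{s-1-i}$. So $\psi$ is integrated against $O(h^{s-j}u^{-s-1})$, over a region where $|v|\le u$. The contribution is at most
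$$Ch^{s-j}\Big(\int_{Rh}^\infty(u/h)^{-2\delta}\frac{du}u\Big)^{1/2}\|\ell^{-s}m\psi\|_2\le Ch^{1-j}R^{-\delta}.$$

This proves (7), with a constant controlled by $\|\alpha\|_{C^{2s}}$.

**Step 3: rescaling at the equator.** By rotational symmetry about the $x_1$-axis, $\psi$ depends only on $(u,v)$ near $\mathcal E$. Put $\Psi_h(u,v)=\psi(hu,hv)$. Let $m_1$ be the weight with $h=1$, and let $X$ be the space of functions on $\mathbb R^2$ with
$$\|g\|_X^2=\sum_{i\le s}\|\lambda(v)^{i-s}\nabla^ig\|_2^2<\infty .$$

By (6), every sequence $h\to0$ has a subsequence along which $\Psi_h\rightharpoonup\Psi$ in $H^s_{\rm loc}$, with $m_1\Psi\in X$. The rescaled coefficients of $h^{2s}\mathcal L$ converge smoothly on compact sets to those of $(-\Delta)^s$. Thus $F=\Psi+\tau(u/\lambda(v))$ solves
$$(-\Delta)^sF=z_{\operatorname{sgn}u}\mathbf 1_{v>0}(\operatorname{sgn}u-F)\qquad\text{on }\mathbb R^2. \tag{9}$$

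The proof of Lemma 5 applies in the plane, with $h=1$ and with $\|\nabla^sg\|_2$ replacing $\|g\|_{H^s}$. Also, $C_c^\infty$ is dense in $X$, because the $i$-th derivatives of a cutoff at radius $R$ are $O(R^{-i})=O(\lambda^{-i})$ on its support. So the form conjugated by $m_1$ is bounded and coercive on $X$. It follows that $\Psi$ is unique, that $m_1\Psi\in X$ is holomorphic in $z$, and that the whole family $\Psi_h$ converges.

Traces are weakly continuous, so for fixed $R$,
$$h^{j-1}\!\int_{\partial\Omega}\!\alpha\,\chi_0\Big(\frac u{Rh}\Big)\partial_v^j\psi\to C_{j,R}(z)\!\int_{\mathcal E}\!\alpha,\qquad C_{j,R}(z)=\!\int\!\chi_0\Big(\frac uR\Big)\partial_v^j\Psi(u,0)\,du .$$
By (7) with $\alpha=1$, the holomorphic functions $C_{j,R}$ converge locally uniformly as $R\to\infty$. Call the limit $C_j$. Then (7) gives (b). Uniformity in $z$ follows from Vitali's theorem, and uniformity in $\alpha$ from precompactness in $C^{2s}$.

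**Step 4: equal weights.** If $z_+=z_-$, then $U_h$ commutes with all rotations. Let $y_n$ and $\alpha_n$ be the components of $y$ and $\alpha$ of spherical-harmonic degree $n$. The integral in (c) equals
$$\sum_n\int_{\partial\Omega}\alpha_n\,\partial_v^j(U_hy_n-y_n).$$
A fixed radial cutoff splits $y_n$ into two parts. The part near $\partial\Omega$ has $H^s$ norm $O((1+n)^s)$, and (4) applies to it. The other part is bounded in $L^2$ and supported where $m$ is exponentially small in $1/h$. By Lemma 5, its contribution on $\partial\Omega$ is exponentially small. Since $\|\alpha_n\|_2$ decays faster than any power of $n$, (c) follows. ∎

### B.4 The Coefficients Do Not All Vanish

Set $c_j(\epsilon)=C_j(1+\epsilon,1-\epsilon)$. This function is holomorphic for $|\epsilon|<1$, and reflection in $x_1$ shows that it is odd.

**Proposition 7.** *If $s=2$, then $c_1'(0)\ne0$. If $s\ge3$, then $c_j'(0)\ne0$ for some $j\in\{2,\dots,s-1\}$.*

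The proof uses two lemmas. The roots of $(-b^2)^s=-1$ with positive real part are $b_i=\exp\big(\mathrm i\pi\frac{2i-1-s}{2s}\big)$, for $1\le i\le s$. For $\xi>0$ define
$$G_\xi(p)=\prod_{i=1}^s\frac{p+\xi}{p+\sqrt{\xi^2+b_i^2}},\qquad\text{so that}\qquad \frac1{G_\xi(p)G_\xi(-p)}=1+(\xi^2-p^2)^{-s}.$$
We have $|G_\xi|\le1$ on the right half-plane and $0<G_\xi(0)\le\min\{1,\xi^s\}$. Let $\rho_\xi$ be the bounded real function on $(0,\infty)$ with Laplace transform $G_\xi(0)G_\xi(p)/p$. In this subsection $\omega_j$ denotes the solution of (8) with $z_+=1$.

**Lemma 8.** $\displaystyle c_j'(0)=\frac4\pi\int_0^\infty\frac{d\xi}{\xi^2}\int_0^\infty\omega_j(v)\rho_\xi(v)\,dv .$

*Proof.* Let $\rho=\operatorname{sgn}u-F$ and $\dot\Psi=\partial_\epsilon\Psi$, both at $\epsilon=0$. Then $m_1\dot\Psi\in X$, and differentiating (9) gives
$$\big((-\Delta)^s+\mathbf 1_{v>0}\big)\dot\Psi=\mathbf 1_{v>0}\operatorname{sgn}(u)\rho .$$
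Test this equation against $\omega_j(v)\chi_0(u/R)\chi_0(v/R)$. The terms in which a cutoff is differentiated obey the three bounds of Step 2 with $h=1$, so they are $O(R^{-\delta})$. On the right side, $\chi_0(v/R)$ can be dropped by exponential decay. Since the derivatives of $C_{j,R}$ converge to those of $C_j$,
$$c_j'(0)=\lim_{R\to\infty}\int\chi_0(u/R)\operatorname{sgn}(u)\int_0^\infty\omega_j(v)\rho(u,v)\,dv\,du . \tag{10}$$

The function $\rho$ is square integrable with weight $e^{-2\delta v}$ on $v>0$ and $\lambda(v)^{-2s}$ on $v<0$. Write its Fourier transform in $u$ as $\frac2{\mathrm i\xi}(1-\phi_\xi(v))$. For almost every $\xi$, (9) becomes
$$(\xi^2-\partial_v^2)^s\phi_\xi=\mathbf 1_{v>0}(1-\phi_\xi).$$
Weighted integrability excludes growing exponentials, since $\operatorname{Re}\sqrt{\xi^2+b_i^2}\ge\operatorname{Re}b_i>\delta$. The difference of two such solutions decays at both ends, and it vanishes by the energy identity. So $\phi_\xi$ is unique, and it is even in $\xi$.

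To identify it for $\xi>0$, let $\phi$ be the bounded solution of $(\xi^2-\partial_v^2)^s\phi=\mathbf 1_{v>0}\rho_\xi$. On $0<\operatorname{Re}p<\xi$, the two-sided Laplace transform of $\phi+\mathbf 1_{v>0}\rho_\xi$ is $G_\xi(0)/(pG_\xi(-p))$. This equals $1/p$ plus a rational function that vanishes at infinity and has its only pole at $p=\xi$. The latter is the transform of a function supported on $v<0$. Thus $\phi+\rho_\xi=1$ on $v>0$, and $\phi_\xi=\phi$.

The Fourier transform of $\chi_0(u/R)\operatorname{sgn}u$ is bounded by $C/|\xi|$ and tends pointwise to $2/(\mathrm i\xi)$. Also $|\int\omega_j\rho_\xi|\le C\min\{1,\xi^s\}$. Parseval's identity and dominated convergence turn (10) into the stated formula. ∎

For $s\ge3$, let $\varphi_1<\varphi_2$ be the two smallest nonnegative arguments of the $b_i$. They are $0,\frac\pi s$ for odd $s$, and $\frac\pi{2s},\frac{3\pi}{2s}$ for even $s$. For a function $g$ on the right half-plane, put
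$$D_\varphi g=\frac{\operatorname{Re}\big(e^{\mathrm i\varphi/2}g(e^{\mathrm i\varphi})\big)}{\cos(\varphi/2)} .$$

**Lemma 9.** *Fix $\xi>0$ and let $\vartheta(\varphi)=\operatorname{Im}\log G_\xi(e^{\mathrm i\varphi})$, with $\vartheta(0)=0$. Then $0<\vartheta'\le s/2$ on $[0,\pi/2)$. If $s\ge3$, then $D_{\varphi_1}G_\xi>D_{\varphi_2}G_\xi$.*

*Proof.* Write $G=G_\xi$ and $L(\zeta)=\log(1+(\xi^2+\zeta^2)^{-s})$. Since $\log|G(\mathrm i\zeta)|=-L(\zeta)/2$, the Poisson formula gives
$$\log G(p)=-\frac1\pi\int_0^\infty\frac p{p^2+\zeta^2}L(\zeta)\,d\zeta\qquad(\operatorname{Re}p>0). \tag{11}$$
Differentiate and integrate by parts. With $p=e^{\mathrm i\varphi}$,
$$\vartheta'(\varphi)=\frac1\pi\int_0^\infty\operatorname{Re}\frac{\zeta p}{p^2+\zeta^2}\,\big(-L'(\zeta)\big)\,d\zeta,\qquad 0<-L'(\zeta)\le\frac{2s}{\zeta(1+\zeta^{2s})}.$$
The real part in the integrand is positive and invariant under $\zeta\mapsto1/\zeta$. Its integral against $d\zeta/\zeta$ is $\pi/2$. By the invariance, inserting the factor $1/(1+\zeta^{2s})$ halves this value. Hence $0<\vartheta'\le s/2$.

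Now let $s\ge3$. We first show that $D_\varphi\log G$ is strictly decreasing on $[0,\varphi_2]$. With $\kappa=\cos\varphi$, equation (11) gives
$$D_\varphi\log G=-\frac1\pi\int_0^\infty K_\kappa L\,d\zeta,\qquad K_\kappa(\zeta)=\frac{1-\zeta^2+2\kappa\zeta^2}{(1-\zeta^2)^2+4\kappa^2\zeta^2}.$$
The derivative $\partial_\kappa K_\kappa$ has the sign of
$$(1-\zeta^2)^2-4\kappa(1-\zeta^2)-4\kappa^2\zeta^2 .$$
This is a monic quadratic in $\zeta^2$. Its constant term $1-4\kappa$ is negative, because $\varphi_2\le3\pi/8$. So it changes sign exactly once for $\zeta>0$, from negative to positive, say at $\zeta_0$.

Since $\int_0^\infty K_\kappa\,d\zeta=\pi/2$ for every $\kappa$, and $L$ is strictly decreasing,
$$\int_0^\infty\partial_\kappa K_\kappa\,L\,d\zeta=\int_0^\infty\partial_\kappa K_\kappa\,\big(L-L(\zeta_0)\big)\,d\zeta<0 .$$
Thus $D_\varphi\log G$ increases with $\kappa$, and so decreases with $\varphi$.

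To pass from $\log G$ to $G$, write
$$D_\varphi G=|G(e^{\mathrm i\varphi})|\,\frac{\cos(\vartheta+\varphi/2)}{\cos(\varphi/2)} .$$
The angle $\vartheta+\varphi/2$ is increasing and at most $(s+1)\varphi/2$. It is therefore below $\pi/2$ at $\varphi_1$ and at most $\pi$ at $\varphi_2$. If it is at least $\pi/2$ at $\varphi_2$, then $D_{\varphi_2}G\le0<D_{\varphi_1}G$ and we are done.

Otherwise $D_\varphi G>0$ on $[\varphi_1,\varphi_2]$. By convexity, $\tan(\vartheta+\frac\varphi2)\ge\tan\frac\varphi2+\vartheta\sec^2\frac\varphi2$. Since $\vartheta,\vartheta'\ge0$,
$$\partial_\varphi\log D_\varphi G\le\partial_\varphi\log|G|-\vartheta'\tan\tfrac\varphi2-\tfrac12\vartheta\sec^2\tfrac\varphi2=\partial_\varphi D_\varphi\log G .$$
Integrating from $\varphi_1$ to $\varphi_2$ finishes the proof. ∎

*Proof of Proposition 7.* Exponential decay allows $g=v^i$ in (8). This gives $\int_0^\infty v^i\omega_j=j!\,\mathbf 1_{i=j}$ for $0\le i,j<s$. So the $\omega_j$ form a basis of $\operatorname{span}\{e^{-b_iv}\}$, and each $w$ in this span has the expansion
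$$w=\sum_{j<s}\frac1{j!}\Big(\int_0^\infty v^jw\Big)\omega_j .$$

For $s=2$, take $w=\operatorname{Im}(be^{-bv})$ with $b=e^{\mathrm i\pi/4}$. Its integral is zero, so it is a multiple of $\omega_1$. By Lemma 9, $0<\vartheta(\pi/4)\le\pi/4$, so $\int w\rho_\xi=G_\xi(0)\operatorname{Im}G_\xi(b)>0$.

For $s\ge3$, let
$$w_\varphi(v)=\frac{\operatorname{Re}\big(e^{3\mathrm i\varphi/2}\exp(-e^{\mathrm i\varphi}v)\big)}{\cos(\varphi/2)} .$$
Then $\int w_\varphi=\int vw_\varphi=1$. Hence $w=w_{\varphi_1}-w_{\varphi_2}$ is a combination of $\omega_2,\dots,\omega_{s-1}$, and
$$\int w\rho_\xi=G_\xi(0)\big(D_{\varphi_1}G_\xi-D_{\varphi_2}G_\xi\big)>0\qquad\text{for all }\xi>0 .$$

In both cases, Lemma 8 shows that the corresponding combination of the $c_j'(0)$ is positive. ∎

Fix an index $j_*$ given by Proposition 7, and let $Z_s$ be the zero set of $c_{j_*}$ in $(-1,1)$. By analyticity it has no accumulation point there. Set $c=c_{s-1}$. For $s\in\{2,3\}$ we necessarily have $j_*=s-1$.

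### B.5 From the Boundary to the Test Points

We use two standard facts.

1. A solution of the Dirichlet problem for $\mathcal L$ with zero boundary data is smooth up to the boundary wherever its right side is smooth, with the corresponding local estimates (Agmon et al., 1959).
2. Solutions of $\mathcal Lg=0$ are real-analytic, since $\mathcal L$ is elliptic with analytic coefficients.

**A representation formula.** Let $\mathcal H_0=\{g\in H^s:g|_\Omega=0\}$, and let $\Pi$ be the $a$-orthogonal projection onto $\mathcal H_0^\perp$. Then $\Pi U_h=U_h$.

Let $\Lambda$ be evaluation at some $x\in\mathcal S$, or integration against some $\alpha_\Omega\in C_c^\infty(M)$. In the first case put $\alpha_\Omega=0$. Let $g_\Lambda\in\mathcal H_0$ represent $\Lambda$ on $\mathcal H_0$. It solves the exterior Dirichlet problem $\mathcal Lg_\Lambda=\Lambda$, and so it is smooth up to $\partial\Omega$ from outside.

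For $f=\Pi f$ we have $\Lambda(f)=\Lambda(f)-a(g_\Lambda,f)$. Green's formula gives
$$\Lambda(f)=\int_\Omega\alpha_\Omega f+\sum_{j<s}\int_{\partial\Omega}\alpha_j\,\partial_v^jf,\qquad \alpha_{s-1}=\pm\partial_v^sg_\Lambda\big|_{\partial\Omega}, \tag{12}$$
with smooth $\alpha_j$. For evaluations at $x$ in a compact subset of $\mathcal S$, the functions $\alpha_j=\alpha_j^x$ are bounded in $C^\infty$.

Let $\Lambda_\infty$ be the right side of (12) with $f=y$, and let $\Lambda_{\mathcal E}=\int_{\mathcal E}\alpha_{s-1}$. Proposition 6 and (4) give
$$\Lambda(U_hy)=\Lambda_\infty+h^{2-s}\big(C_{s-1}(z)\Lambda_{\mathcal E}+o(1)\big),\qquad \Lambda(U_hg)\to\Lambda(\Pi g)\quad(g\in H^s). \tag{13}$$
If $z_+=z_-$, they give $\Lambda(U_hy)\to\Lambda_\infty$. For evaluation at $x$, write $f_\infty^0(x)=\Lambda_\infty$ and $A^0(x)=\Lambda_{\mathcal E}$.

**The finite-rank part.** For the full kernel, the regularized solution is $f=f^0+\sum_l\theta_le_l$. Its normal equations are $\mathcal Lf^0=V(y-f)$ and $\theta_l=a(f^0,e_l)$. Equivalently,
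$$f=U_hy+\sum_l\theta_l(e_l-U_he_l),\qquad (I+K_h)\theta=\big(a(U_hy,e_l)\big)_l,$$
where $(K_h)_{ll'}=a(U_he_{l'},e_l)$.

The functional $a(\cdot,e_l)$ is integration against $\mathcal Le_l$, so (13) applies. The matrix $K_h$ tends to the positive semidefinite Gram matrix of the $\Pi e_l$. Therefore $|\theta|\le Ch^{2-s}$, and
$$f=f_\infty+h^{2-s}\big(C_{s-1}(z)A+o(1)\big) \tag{14}$$
locally uniformly on $\mathcal S$. When $z_+=z_-$, we have $f\to f_\infty$. Here $f_\infty-f_\infty^0$ and $A-A^0$ are fixed linear combinations of the functions $e_l-\Pi e_l\in\mathcal H_0$.

By (4), the correction $f-U_hy$ is $O(h^2)$ in $L^2(\Omega)$, and its $j$-th normal derivative is $O(h^{3/2-j})$ in $L^2(\partial\Omega)$. Hence $f\to y$ in $L^2(\Omega)$. Since $y$ is odd,
$$h^{j-1}\int_{\partial\Omega}\partial_v^jf\to C_j(z)\,|\mathcal E|\qquad(1\le j<s). \tag{15}$$

**Boundary values of $f_\infty$.** Let $x\to x_0\in\partial\Omega$, where $x_0$ lies in the open positive hemisphere. The negative one is symmetric. The representer $g_x=(I-\Pi)(k_x^0-k_{x_0}^0)$ tends to zero in $H^s$. By the local estimates, $\alpha_j^x\to0$ uniformly on the closed negative hemisphere.

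By (12), $f_\infty^0(x)-(\Pi Y)(x)$ is an integral of these functions against bounded functions over that hemisphere. Thus $f_\infty^0(x)\to Y(x_0)$. Elements of $\mathcal H_0$ are continuous and vanish at $x_0$, so $f_\infty(x)\to y(x_0)$.

**Properties of $A$.** The construction commutes with reflection in $x_1$, which fixes $\mathcal E$ pointwise. So $A$ is even.

Approximate surface measure on $\mathcal E$ by smooth densities on $\partial\Omega$. By (12), this exhibits $A^0$ as a locally uniform limit of functions in the range of $\Pi$. Hence $\mathcal LA^0=0$ on $\mathcal S$. It follows that $A^0$, the $\Pi e_l$, and $A$ are analytic there.

To see that $A\not\equiv0$, solve the radial ordinary differential equation $\mathcal Lg=0$ outside $\Omega$, with $\partial_v^ig=0$ for $i<s$ and $\partial_v^sg=1$ on $\partial\Omega$. Cut $g$ off within $\mathcal S$ and extend it by zero. Let $\phi\in C_c^\infty(\mathcal S)$ be the restriction of $\mathcal Lg$ to $\mathcal S$. Then $g$ represents integration against $\phi$ on $\mathcal H_0$, so linearity and (12) give
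$$\int\phi A^0=\pm|\mathcal E|\ne0 .$$
If $A$ vanished on $\mathcal S$, then $A^0$ would agree there with some $g_0\in\mathcal H_0$, and $\mathcal Lg_0=0$ on $\mathcal S$. Since $g\in H^s_0(\mathcal S)$, we would get $\int\phi A^0=a(g,g_0)=0$, a contradiction. As $\mathcal S$ is connected, $A\ne0$ almost everywhere.

### B.6 Proofs of Theorems 1, 2 and 3(a)

Since $V$ depends only on $h^{-2s}z$, we have $C_j(\kappa z)=\kappa^{(j-1)/(2s)}C_j(z)$ for $\kappa>0$. For positive $z_\pm$, this extends analytically to $|\arg\kappa|<\pi$.

Use (3) with $h^{2s}=|\mu|/\mu_0$, and absorb $\mu_0^\gamma$ into $A$. As $\mu\to0$, uniformly in $|\arg\mu|\le3\pi/4$, B.5 gives the following.

* $f_\mu\to y$ in $L^2(\Omega)$.
* $\mu^\gamma(f_\mu-f_\infty)\to c(\epsilon)A$ locally uniformly on $\mathcal S$. If $\epsilon=0$, then $f_\mu\to f_\infty$.
* $(\mu/\mu_0)^{(j-1)/(2s)}\int_{\partial\Omega}\partial_v^jf_\mu\to c_j(\epsilon)|\mathcal E|$ for $1\le j<s$.

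**Passing to gradient descent.** With $b=\mathbb E_P[qyk_x]$ we have $f_\mu=(\Sigma+\mu)^{-1}b$. The holomorphic functional calculus gives
$$f^{(t)}=\eta\sum_{i<t}(I-\eta\Sigma)^ib=\frac1{2\pi\mathrm i}\oint(1+\eta\mu)^tf_\mu\,\frac{d\mu}\mu,$$
where the contour surrounds $[-1/\eta,0]$.

In the variable $\eta\mu$, take the arc of radius $1/t$ with $|\arg|\le3\pi/4$. Continue along the two rays of argument $\pm3\pi/4$ up to modulus $1$. Close the contour on the left along the circle $|1+\eta\mu|=\sqrt{2-\sqrt2}$.

The closing arc contributes an exponentially small amount. On the rays, $|1+\eta\mu|^t\le e^{-\eta t|\mu|/5}$. Substitute $p=\eta t\mu$, and apply dominated convergence and Hankel's formula. For any bounded linear map $T$ from $\mathcal H$ to a Banach space, and any $\kappa\ge0$,
$$\mu^\kappa Tf_\mu\to g\ \text{ in the sector}\quad\Longrightarrow\quad(\eta t)^{-\kappa}Tf^{(t)}\to\frac g{\Gamma(1+\kappa)} .$$
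This proves parts 1 and 2 of Theorem 1, and Theorem 2.

**The lower bound.** Each $f^{(t)}$ is a combination of the $e_l$ plus a function annihilated by $\mathcal L$ outside $\overline\Omega$. Its spherical mean, as a function of the radius, therefore lies in a fixed finite-dimensional space of analytic functions on $[r,1]$. On that space, the $L^2(r_1,r_2)$ norm controls each derivative at $r$.

Thus, for $s\ge3$, $\epsilon\notin Z_s$ and large $t$,
$$\|f^{(t)}\|_{L^2(P_{\rm test})}\ \gtrsim\ \Big|\int_{\partial\Omega}\partial_v^{j_*}f^{(t)}\Big|\ \gtrsim\ t^{(j_*-1)/(2s)}\ \ge\ t^{1/(2s)} .$$
The labels are bounded, so part 3 of Theorem 1 follows. The same argument applies to $f_\mu$. Undoing the normalization in B.1 multiplies functions by a positive analytic radial factor, which preserves all conclusions. ∎

### B.7 Proofs of Theorem 3(b) and Corollary 4

For a deterministic $f$, let $\Delta(f)\in\mathcal H$ be the empirical weighted gradient minus the population one. The second-moment bound for an average of independent vectors gives
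$$\|\Delta(f)\|_{\mathcal H}\le D_1(f)+\max|\hat q-q|\,D_2(f),$$
where
$$\mathbb ED_1(f)\le C\sqrt{\mathcal R(f;P)/n},\qquad \mathbb ED_2(f)\le C\sqrt{\mathcal R(f;P)} .$$
The risks of $f^{(t)}$ and $f_\mu$ are bounded, since their weighted risks do not exceed that of $0$.

Let $\hat\Sigma$ be the empirical version of $\Sigma$. Then
$$\hat f^{(t+1)}-f^{(t+1)}=(I-\eta\hat\Sigma)(\hat f^{(t)}-f^{(t)})-\eta\Delta(f^{(t)}),\qquad \hat f_\mu-f_\mu=-(\hat\Sigma+\mu)^{-1}\Delta(f_\mu).$$
With probability tending to one, $\|I-\eta\hat\Sigma\|\le1$. Summation and Markov's inequality give the stated rates in $\mathcal H$, and hence uniformly on the unit ball. The empirical risks of $f^{(t)}$ and $f_\mu$ have expectations tending to zero, so the empirical risks of $\hat f^{(t)}$ and $\hat f_\mu$ vanish in probability. This proves Theorem 3(b).

For Corollary 4, equation (2) shows that the ERM classifier converges almost everywhere to $\operatorname{sgn}(c(\epsilon_0)A)$. This function is even and the labels are odd, which gives part 1.

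The limit superior of the IW error is at most $P_{\rm test}(yf_\infty\le0)$. The boundary values in Theorem 1 and dominated convergence in polar coordinates give part 2.

For part 3, choose a small closed ball in $\mathcal S\cap\{x_1>0\}$, as close to $\Omega$ as desired, on which $f_\infty>1/2$ and $A$ does not vanish. Test uniformly on this ball and its mirror image. Since $f_\infty$ is odd, IW is eventually correct on both. Since $A$ is even, ERM eventually assigns the same label to both. ∎
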